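# Intrinsic False Clustering in t-SNE: Two Gaussian Components, Three Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** False clusters in a t-SNE plot are usually attributed to initialization or tuning. This paper shows that they can be the exact solution of the problem that t-SNE poses. For a mixture of two well-separated Gaussians with any unequal weights and a sufficiently wide bandwidth, every optimal planar map converges to three point masses. The larger component is cut in half, and the three points form an explicit isosceles triangle. The optimal map on a line shows the correct two clusters. We find the exact levels of exaggeration at which the planar optimum passes from three clusters to two, and from two to one. For nearly equal weights we also follow the randomly initialized algorithm to its limit. It first displays the two components perfectly, and then splits the larger one permanently.

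## 1 Introduction

The number of clusters is often the first thing read off a data visualization. The t-distributed stochastic neighbor embedding (t-SNE) of van der Maaten and Hinton (2008) is widely used for this purpose, so it matters when the number it displays is wrong.

Cai and Ma (2022) explain how the early exaggeration stage of t-SNE finds clusters and how the embedding stage amplifies them. They trace false clustering to two accidents: exaggerating for too long, and an unlucky initialization. Their remedies are early stopping and repeated runs. Their theorems end where the final phase, which they call stabilization, begins.

This paper asks what happens when neither accident occurs. *Suppose the data are two Gaussian clouds and early exaggeration has found both exactly. Does the embedding stage preserve the number of clusters?* We show that it need not, and we compute the picture that it produces instead.

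### 1.1 Basic t-SNE Algorithm

Given $X_1,\dots,X_n\in\mathbb R^p$ and bandwidths $\tau_i$, define $\mathbf P=(p_{ij})$ by $p_{ii}=0$ and
$$p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad p_{j|i}=\frac{\exp(-|X_i-X_j|^2/2\tau_i^2)}{\sum_{l\ne i}\exp(-|X_i-X_l|^2/2\tau_i^2)}.$$
For a map $y=(y_1,\dots,y_n)$ in $\mathbb R^2$, put
$$u_{ij}=|y_i-y_j|^2,\quad w_{ij}=\frac1{1+u_{ij}},\quad \lambda_n=\frac{n^2}{\sum_{i\neq j}w_{ij}},\quad q_{ij}=\frac{\lambda_nw_{ij}}{n^2}.$$
The loss with exaggeration $\alpha\ge1$ is
$$E_\alpha(y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}+(\alpha-1)\sum_{i\ne j}p_{ij}\log(1+u_{ij}),$$
so $E_1$ is the usual t-SNE loss. A gradient step of size $h/4$ reads
$$y_i\leftarrow y_i+h\sum_{j\ne i}(\alpha p_{ij}-q_{ij})\,w_{ij}\,(y_j-y_i).\tag{1}$$
The *early exaggeration stage* makes $K_0$ such steps. The *embedding stage* then iterates (1) with $\alpha=1$ and step size $h'$.

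### 1.2 Main Results and Contribution

We study affinities with two asymptotically homogeneous blocks, which is what a two-component Gaussian mixture produces.

- **Optimal maps.** Under an explicit condition, the asymptotically optimal planar map is unique and has three clusters. Two of them are halves of one true cluster (Theorem 2).
- **Sharp thresholds.** As $\alpha$ grows, the optimum shows three, two and then one cluster. Both transitions are given in closed form (Theorem 2).
- **The algorithm.** For nearly balanced blocks, every local minimizer of small loss has three clusters (Theorem 3). The algorithm passes through the correct picture and converges to a three-cluster one (Theorem 4).

**An example.** Take weights $0.7$ and $0.3$, well-separated means at distance $\rho$, and $\tau_i^2=6\rho^2$. The optimal plot has three point-like clusters holding 35%, 35% and 30% of the sample. The false gap is $0.34$ times the true gap.

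**Practical implications.** In the setting of Theorem 4, repeated runs agree on the wrong number of clusters. The false cluster appears after exaggeration is switched off. At the level of optimal maps, it is removed by keeping a suitable amount of exaggeration or by embedding in one dimension.

### 1.3 Related Work

Arora et al. (2018), Linderman and Steinerberger (2019) and Cai and Ma (2022) prove that the early iterations reveal clusters. Our results concern the later iterations and do not conflict with theirs. Auffinger and Fletcher (2023) derive a large-sample variational problem for perplexity proportional to $n$. Kobak et al. (2019) use two equal homogeneous blocks as a toy model; this is the balanced case, which two points fit exactly. Zhang and Steinerberger (2021) study a mean-field model of one homogeneous cluster and leave several clusters open.

Several works concern failures of t-SNE. Yang et al. (2021) observe empirically that a lower loss can give a worse picture. Bergam et al. (2025) show that a plot does not determine how strongly the input is clustered. Calder et al. (2026) study ill-posedness of a continuum limit of the loss. Haridas and Murray (2026) construct critical points with spurious clusters from symmetries of the input. Li and Mossel (2026) prove that nearly equidistant data collapse, and raise the possibility that the embedding stage spoils a good early picture. Theorem 4 proves an instance of that possibility. To our knowledge, no earlier result shows that standard t-SNE divides a Gaussian component into separate clusters, either at the optimum or from a random start. Persistent exaggeration is studied empirically by Linderman et al. (2017) and Böhm et al. (2022).

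The proofs borrow several ideas. Two-atom equilibria are known for one-dimensional, mildly repulsive interaction energies (Fellner and Raoul, 2010; Kang et al., 2019). Our lower bound combines a positive definite kernel, in the manner of Delsarte et al. (1977), with the mass shifting of Motzkin and Straus (1965). The classification of local minimizers uses stress matrices as in Connelly (1982).

### 1.4 Notation and Organization

We write $\mathbf L(\mathbf P)=\operatorname{diag}(\mathbf P\mathbf 1)-\mathbf P$ for the Laplacian and $\|\cdot\|$ for the spectral norm. Positive constants $C,c_0$ may change from line to line. Sections 2 and 3 analyze the objective and the algorithm. Section 4 treats Gaussian mixtures, and Section 5 discusses limitations. Proofs are in Appendices A to D.

## 2 Analysis of the Objective Function

### 2.1 Two-Block Affinities and the Large-Sample Loss

We make the following assumption.

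> **(P)** The indices are partitioned into $H_1,H_2$ with $|H_r|/n\to\pi_r\in(0,1)$. Uniformly over distinct $i\in H_r$ and $j\in H_{r'}$, we have $n^2p_{ij}\to A_{rr'}$, where $A_{11}=a$, $A_{12}=A_{21}=b$, $A_{22}=c$ and $0<b<a<c$.

The inequality $a<c$ arises when $H_1$ is the larger cluster, because each of its points shares a unit of affinity among more neighbors.

A *pair* is a couple $\mu=(\mu_1,\mu_2)$ of probability measures on $\mathbb R^2$. A map defines a pair through the empirical measures of $H_1$ and $H_2$. The distance between two pairs is the sum of the two Prokhorov distances, minimized over a common isometry. We write $y\to\mu$ for convergence in this distance.

With $u=|x-z|^2$ and $w=1/(1+u)$, let
$$\langle f\rangle=\sum_{r,r'}\pi_r\pi_{r'}\iint f_{rr'}(x,z)\,d\mu_r(x)\,d\mu_{r'}(z).$$
Then $\langle A\rangle=1$, and hence $b<1$. The large-sample loss is
$$\mathcal E_\alpha(\mu)=\langle A\log A\rangle+\alpha\langle A\log(1+u)\rangle+\log\langle w\rangle .$$

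**Proposition 1 (Compactness).** *Assume (P) and fix $\alpha\geq 1$. For large $n$, maps with bounded $E_\alpha$ have $\lambda_n\le C$ and $n^{-2}\sum\log(1+u_{ij})\le C$. After translations, any sequence of such maps has a subsequence converging weakly to a pair $\mu$, with $\lambda_n\to1/\langle w\rangle$ and $\mathcal E_\alpha(\mu)\le\liminf E_\alpha$. The same holds for pairs with bounded $\mathcal E_\alpha$, even when the parameters vary and have positive limits.*

### 2.2 Optimal Maps and the Exaggeration Thresholds

Two kinds of pairs will occur. In $\mathrm{Seg}(D)$, the measures $\mu_1,\mu_2$ are point masses at distance $D$. In $\mathrm{Tri}(\theta,\ell)$, we have $\mu_1=\theta\delta_x+(1-\theta)\delta_{x'}$ and $\mu_2=\delta_z$, where
$$|x-x'|=\ell,\qquad 1+|x-z|^2=1+|x'-z|^2=\frac ab(1+\ell^2).$$
Define
$$\alpha_*=\frac1{1-\pi_2^2(c-a)},\qquad \ell_\alpha^2=\frac{1/\alpha-1/\alpha_*}{a(\pi_1^2/2+\pi_2^2)},\qquad D_\alpha^2=\frac{1/(\alpha b)-1}{\pi_1^2+\pi_2^2}.$$
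Since $1/\alpha_*=(\pi_1^2+\pi_2^2)a+2\pi_1\pi_2b$, we have $1<\alpha_*<1/b$. The next condition says that the imbalance is moderate compared with the coupling of the blocks.

> **(S)** $c\le2a$ and $\displaystyle \ell_1^2(1+\ell_1^2)\le\min\Big\{\frac1{40},\ \frac{\pi_2b^2(a-b)}{2\pi_1a^3}\Big\}$.

**Theorem 2 (Three, two, or one cluster).** *Assume (P), fix $\alpha\ge1$, and let $y$ be maps with $E_\alpha(y)\le\inf E_\alpha+o(1)$.*

1. *If $\alpha<\alpha_*$ and (S) holds, then $y\to\mathrm{Tri}(1/2,\ell_\alpha)$. This includes the standard loss $\alpha=1$.*
2. *If $\alpha_*\le\alpha<1/b$, then $y\to\mathrm{Seg}(D_\alpha)$.*
3. *If $\alpha\ge1/b$, then $y\to\mathrm{Seg}(0)$.*
4. *If $\alpha<\alpha_*$, (S) holds, and both the maps and the infimum are restricted to a line, then $y\to\mathrm{Seg}(D_\alpha)$.*

The mechanism is as follows. A two-point map gives both clusters the same internal similarity $q_{ij}$. This is too high for $H_1$, whose points therefore repel one another. The cluster $H_2$ holds them near a circle centered at itself, and along that circle the best arrangement consists of two atoms. The split carries no information about the data, since every bisection of $H_1$ is asymptotically optimal.

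Some condition like (S) is necessary. If $\ell_1^2(1+\ell_1^2)>4\pi_2b^2/(\pi_1a^2)$, then $\mathrm{Tri}(1/2,\ell_1)$ is not optimal (Appendix B.1). For $b\le a/2$, the second bound in the minimum is thus sharp up to a factor of 16.

## 3 Analysis of the Embedding Stage

Gradient descent need not find a global minimizer, so we next describe the other possible limits. Call a map *second-order stationary* if $\nabla E_1=0$ and $\nabla^2E_1\succeq0$. Every local minimizer has this property.

Call a parameter vector $(\pi_1^\circ,a^\circ,b^\circ,c^\circ)$ with $\langle A\rangle=1$ *balanced* if $0<b^\circ<a^\circ=c^\circ$. Let $\mathcal T$ be the family of triangles
$$\mathrm{Tri}(\theta,\ell(\theta)),\qquad \frac13\le\theta\le\frac23,\qquad \ell(\theta)^2=\frac{\pi_2^2(c-a)}{a\,[\pi_1^2(\theta^2+(1-\theta)^2)+\pi_2^2]}.$$

**Theorem 3 (Low-loss landscape).** *Every balanced parameter vector has a neighborhood $\mathcal N$ and a constant $e_0>0$ with the following property. If (P) holds with parameters in $\mathcal N$, then the distance to $\mathcal T$ tends to zero along every sequence of second-order stationary maps with $E_1\le e_0$.*

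For the algorithm we assume the following.

> **(I)** The $y_i^{(0)}$ are independent $N(0,\sigma_n^2I_2/n)$ vectors, independent of $\mathbf P$, with $\sigma_n>0$ and $\sigma_n^2\log n\to0$.
>
> **(T)** In the early exaggeration stage, $\alpha\to\infty$, $h\alpha\|\mathbf L(\mathbf P)\|\le1/2$ and $K_0h\alpha\gg n\log n$. In the embedding stage, $h'=o(n)$.

Up to a constant factor in $\alpha$, these conditions allow the scalings recommended by Cai and Ma (2022): $h=h'=n^\delta$, $\alpha=n^{1-\delta}$, $K_0=\lfloor(\log n)^2\rfloor$ and $\sigma_n=(\log n)^{-2}$.

For a map, let $V$ be the larger of the two cluster diameters and $G$ the distance between the two cluster centroids.

**Theorem 4 (Recovery followed by splitting).** *Assume (P), (I) and (T).*

1. *At the end of the early exaggeration stage, $V/G\to0$ in probability.*
2. *At some iteration $k_n$ of the embedding stage, $V\to0$ and $G\to D_1$ in probability.*
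3. *With probability tending to one, the iterates converge to a second-order stationary map $y^{(\infty)}$ whose distance from every $\mathrm{Seg}(D)$ exceeds a positive constant.*
4. *If the parameters are sufficiently close to a given balanced vector, the distance from $y^{(\infty)}$ to $\mathcal T$ tends to zero in probability.*

Thus the faithful two-point picture is transient for all parameters in (P). Near balance it is replaced by exactly three clusters, and each piece of $H_1$ holds asymptotically at least a third of it.

## 4 Application: Visualizing a Gaussian Mixture

Let the $X_i$ be independent draws from $\pi_1N(\mathbf m_1,\Sigma)+\pi_2N(\mathbf m_2,\Sigma)$, with fixed $\pi_1>\pi_2$. Put $\rho=|\mathbf m_1-\mathbf m_2|$ and assume:

> **(G)** $\|\Sigma\|\le C$ and $\rho^2\gg\sqrt{p\log n}+\log n$.

Under (G), a single threshold on the pairwise distances recovers the components exactly with high probability. For a common bandwidth $\tau$ with $e^{-\rho^2/2\tau^2}\to\varepsilon\in(0,1)$, Condition (P) holds in probability with
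$$a=\frac1{\pi_1+\pi_2\varepsilon},\qquad c=\frac1{\pi_2+\pi_1\varepsilon},\qquad b=\frac{\varepsilon(a+c)}2.\tag{2}$$

**Corollary 5.** *Assume (G).*

1. *Use a common bandwidth as above. Suppose either that $\tau^2\ge6\rho^2$, with arbitrary unequal weights, or that $\pi_1-\pi_2\le\varepsilon^2/10$. Then, in probability, optimal planar t-SNE maps converge to $\mathrm{Tri}(1/2,\ell_1)$, and optimal maps on a line converge to $\mathrm{Seg}(D_1)$.*
2. *Fix $\varepsilon\in(0,1)$, or instead calibrate the $\tau_i$ to perplexity $\gamma n$ for a fixed $\gamma\in(1/2,1)$. If $\pi_1-\pi_2>0$ is sufficiently small, all conclusions of Theorem 2 hold in probability. Under (I) and (T), so do all conclusions of Theorem 4.*

Near balance, the ratio of the false gap to the true gap is of order $\sqrt{\pi_1-\pi_2}$. A slight imbalance therefore has a comparatively large effect.

## 5 Discussion

False clustering can be a property of the t-SNE objective itself, even for two Gaussian clouds. The results have three limitations.

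First, the affinities are dense, so the perplexity is proportional to $n$, as in the Gaussian analysis of Cai and Ma (2022). We prove nothing about a fixed perplexity such as 30.

Second, the global result covers all unequal weights at wide bandwidths, but the limit of the algorithm is identified only in a non-explicit neighborhood of balance. We also do not bound the time that the split takes.

Third, the optimum for $\alpha<\alpha_*$ is not determined when (S) fails. It would be interesting to know how many false clusters can appear there, and in mixtures with more components.

## Appendix A. Analysis of the Objective Function

Throughout, $\varphi(t)=t-1-\log t\ge0$.

### A.1 Proof of Proposition 1

We have $E_\alpha\ge E_1=\sum p_{ij}\varphi(q_{ij}/p_{ij})$ and $\varphi(t)\ge\log_+(1/t)-1$. Since $p_{ij}\asymp n^{-2}$,
$$n^{-2}\sum_{i\ne j}\log_+\frac{1+u_{ij}}{\lambda_n}\le C.\tag{3}$$
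So there is a constant $K\ge1$ such that at least half of the ordered pairs have $u_{ij}\le R^2:=K\lambda_n$. Some disc of radius $R$ then contains half of the points.

For $v\le R^2$, cover this disc by $O(R^2/v)$ squares of diameter $\sqrt v$. By Cauchy–Schwarz, the number of pairs $i\ne j$ with $u_{ij}\le v$ is $n^2N(v)$, where $N(v)\ge c_0v/R^2-1/n$. Integrating over $\max\{1,2R^2/(c_0n)\}\le v\le R^2$ gives
$$\frac1{\lambda_n}=\int_0^\infty\frac{N(v)\,dv}{(1+v)^2}\ge\frac{c_0}{8K\lambda_n}\log\min\Big\{K\lambda_n,\frac{c_0n}2\Big\}.$$
Thus $\lambda_n\le C$ for large $n$. Now (3) bounds the logarithmic moment, which gives tightness after centering at a suitable $y_i$.

The limit statements follow because $w$ is bounded and continuous, while $\log(1+u)$ is nonnegative and continuous. For pairs, the argument is the same without the term $1/n$. ∎

### A.2 Proof of Theorem 2

For $\lambda,t>0$, put
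$$W_t(u)=t\,\varphi\Big(\frac{\lambda}{t(1+u)}\Big),\qquad F(\mu,\lambda)=\langle W_{\alpha A}(u)\rangle+(\alpha-1)\log\lambda .$$
Since $\log Z=\min_\lambda(\lambda Z-1-\log\lambda)$,
$$\mathcal E_\alpha(\mu)=\min_{\lambda>0}F(\mu,\lambda)+\text{const}.\tag{4}$$
The minimum is at $\lambda=1/\langle w\rangle$, and the constant vanishes for $\alpha=1$.

Every finitely supported pair is a limit of maps whose losses converge to its loss. By Proposition 1, it therefore suffices to show that the stated pair is the unique minimizer of $\mathcal E_\alpha$ up to isometry. In each case we find a bound $F(\mu,\lambda)\ge f(\lambda)$ that is attained at the unique minimizer $\lambda_*$ of $f$. The minimizing pairs are then exactly those with $F(\mu,\lambda_*)=f(\lambda_*)$.

**Parts 2 and 3.** We have $W_t(u)\ge t\varphi(\min\{\lambda/t,1\})$, with equality only at $u=(\lambda/t-1)_+$. Applying this to each block gives a bound $f_0$ with
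$$\lambda f_0'(\lambda)=\langle\min\{\lambda,\alpha A\}\rangle-1 .$$
For $\alpha\ge\alpha_*$, this changes sign once, at some $\lambda_*\le\alpha a$. Equality holds precisely when $\mu_1,\mu_2$ are point masses at squared distance $(\lambda_*/(\alpha b)-1)_+$. Solving for $\lambda_*$ shows that this equals $D_\alpha^2$ if $\alpha b<1$, and $0$ otherwise.

**Part 1.** Let
$$\omega=\frac ba,\qquad\kappa=\frac{\pi_2b}{\pi_1a},\qquad\eta_*=\frac{\ell_\alpha^2}{1+\ell_\alpha^2},\qquad g=\frac{\eta_*}{(1-\eta_*)^2}=\ell_\alpha^2(1+\ell_\alpha^2).$$
By (S), $g\le\min\{1/40,\ \kappa\omega(1-\omega)/2\}$. For $v<1$ define
$$\psi(v)=\varphi\Big(\frac1{1-v}\Big)=\int_0^v\frac{t\,dt}{(1-t)^2},\qquad\psi_*(v)=\int_0^v\min\Big\{\frac t{(1-t)^2},\,g\Big\}dt .$$
Then $\psi_*\le\psi$, with equality for $v\le\eta_*$.

For $\lambda>\alpha a$, set
$$\eta=1-\frac{\alpha a}\lambda,\quad m=1-\omega+\omega\eta,\quad\ell^2=\frac\eta{1-\eta},\quad D^2=\frac m{1-m}.$$
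Note that $\ell^2/D^2=\omega\eta/m<1$. The terms of $F$ that involve $\mu_1$ sum to
$$\pi_1^2\alpha a\iiint\Psi(x-z,x'-z)\,d\mu_1(x)\,d\mu_1(x')\,d\mu_2(z),\tag{5}$$
where
$$\Psi(x,x')=\psi\Big(\eta\Big[1-\frac{|x-x'|^2}{\ell^2}\Big]\Big)+\kappa\psi\Big(m\Big[1-\frac{|x|^2}{D^2}\Big]\Big)+\kappa\psi\Big(m\Big[1-\frac{|x'|^2}{D^2}\Big]\Big).$$
Let $\chi(s)=(1-s)^2(1-s/4)$ on $[0,3]$, and $\chi(s)=1$ for $s>3$. This function decreases on $[0,1]$ and increases on $[1,3]$. Write $\hat x=Dx/|x|$, with $\hat 0=(D,0)$. We use two lemmas, proved in Appendix D.

**Lemma 6.** *For every $\eta\in(0,1)$ and all $x,x'$,*
$$\Psi(x,x')\ge\psi_*(\eta)\,\chi(|\hat x-\hat x'|^2/\ell^2).$$
*Equality requires $|x|=|x'|=D$ and $|x-x'|\in\{0,\ell\}$.*

**Lemma 7.** *Every probability measure $\nu$ on a circle of radius $D\ge\ell$ satisfies $\iint\chi(|x-x'|^2/\ell^2)\,d\nu\,d\nu\ge1/2$.*

Together they give $F\ge f_{1/2}$, where
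$$f_\iota(\lambda)=f_0(\lambda)+\iota\,\pi_1^2\alpha a\,\psi_*(\eta)\,1\{\lambda>\alpha a\}.$$
Differentiating,
$$\lambda f_\iota'(\lambda)=\langle\min\{\lambda,\alpha A\}\rangle-1+\iota\,\pi_1^2\min\{(\lambda-\alpha a)_+,\ g\alpha^2a^2/\lambda\}.\tag{6}$$
Take $\iota=1/2$ and $\lambda_*=\alpha a(1+\ell_\alpha^2)<\alpha c$.

- On $(0,\lambda_*]$, the right side of (6) increases strictly, and it vanishes at $\lambda_*$.
- On $[\lambda_*,\alpha c]$, its derivative is at least $\pi_2^2-\pi_1^2\eta_*/2$. This is positive, because $c\le2a$ gives $\ell_\alpha^2<2\pi_2^2/\pi_1^2$.
- For $\lambda\ge\alpha c$, it exceeds $\alpha-1\ge0$.

So $\lambda_*$ is the unique minimizer of $f_{1/2}$. The pair $\mathrm{Tri}(1/2,\ell_\alpha)$ attains the bound there.

Conversely, suppose equality holds at $\lambda_*$. As $\lambda_*<\alpha c$, the measure $\mu_2$ is a point mass. By Lemma 6, the support of $\mu_1$ lies on the circle of radius $D$ around it, and distinct support points are at distance $\ell$. Three such points would have circumradius $\ell/\sqrt3<D$, so there are at most two. Equality in Lemma 7 reads $\theta^2+(1-\theta)^2=1/2$, which gives $\theta=1/2$.

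**Part 4.** On the horizontal axis, $|\hat x-\hat x'|\in\{0,2D\}$, so $\chi=1$ and $F\ge f_1$. By (6) and the signs just found, $f_1$ has a unique minimizer, which lies in $(\alpha a,\lambda_*)$. It solves $(\pi_1^2+\pi_2^2)\lambda+2\pi_1\pi_2\alpha b=1$. There $\psi_*(\eta)=\psi(\eta)$, and $\mathrm{Seg}(D_\alpha)$ attains the bound. In the equality case, $\mu_2$ is a point mass as before. So is $\mu_1$, by Lemma 6 and $\ell\ne2D$. ∎

## Appendix B. Analysis of the Embedding Stage

### B.1 Stable Pairs

Here $\alpha=1$ and $\lambda=1/\langle w\rangle$. For a pair of finite loss, define
$$U_r(x)=\sum_{r'}\pi_{r'}\int W_{A_{rr'}}(|x-z|^2)\,d\mu_{r'}(z),\qquad S_t(u)=W_t'(u)=(t-\lambda w)w .$$
The function $S_t(u)$ has the sign of $u-(\lambda/t-1)$, and
$$\nabla_x^2W_t(|x|^2)=2S_tI+4S_t'\,xx^\top.\tag{7}$$
Call $x$ a *rest point* of $U$ if $\nabla U(x)=0$ and $\nabla^2U(x)\succeq0$. Call $\mu$ *stable* if, for both $r$, every point of $\operatorname{supp}\mu_r$ is a rest point of $U_r$.

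Any limit of second-order stationary maps of bounded loss is stable. Indeed, given $x\in\operatorname{supp}\mu_r$, choose $i\in H_r$ with $y_i\to x$. Then $\frac n2\nabla_{y_i}E_1\to\nabla U_r(x)$ and $\frac n2\nabla^2_{y_i}E_1\to\nabla^2U_r(x)$. This uses that the differentiated kernels are bounded and Lipschitz, and that the rank-one term from the logarithm of the normalizer is $O(n^{-2})$.

Write $S=S_A(u)$. For a stable pair and a bounded vector field $v$, symmetrizing $\nabla U_r=0$ gives
$$\langle S\,(x-z)\cdot(v(x)-v(z))\rangle=0.\tag{8}$$
If the supports are bounded, then $v(x)=x$ gives $\langle Su\rangle=0$. Also $\langle S(1+u)\rangle=\langle A-\lambda w\rangle=0$. Hence
$$\langle S\rangle=0.\tag{9}$$

*No pair $\mathrm{Seg}(D)$ with $D>0$ is stable.* Force balance would give $S_b(D^2)=0$. Then (9) reads $\pi_1^2(a-\lambda)+\pi_2^2(c-\lambda)=0$, so $\lambda>a$. By (7), the second derivative of $U_1$ perpendicular to the segment is $2\pi_1(a-\lambda)<0$.

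Formula (7) also proves the remark after Theorem 2. At an atom of $\mu_1$ in $\mathrm{Tri}(1/2,\ell_1)$, the second derivative of $U_1$ perpendicular to the base is at most
$$-\pi_1a\ell_1^2+\frac{4\pi_2b^2}{a(1+\ell_1^2)}.$$
When this is negative, displacing a small part of the atom lowers the loss.

### B.2 Proof of Theorem 3

By Proposition 1 and B.1, it suffices to show that stable pairs of small loss belong to $\mathcal T$ when the parameters are near the balanced vector. Consider any sequence of stable pairs with $a<c$ whose losses tend to $0$ and whose parameters tend to that vector. We show that a subsequence eventually lies in the corresponding families $\mathcal T$.

**Step 1: the limit.** After translations, a subsequence converges to a pair of zero loss. By (4), this limit has $\lambda w=A$ on its supports. So $\lambda\to a^\circ$, and we may take the limit to be $(\delta_{x^\circ},\delta_0)$, where $x^\circ=(D,0)$ and $D^2=a^\circ/b^\circ-1$. All derivatives of $U_r$ converge locally uniformly to those of the limiting potential $U_r^\circ$.

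The only rest point of $U_1^\circ$ is $x^\circ$. Indeed, in the limit $S_a>0$ at positive distances. So any other critical point has the form $(t,0)$, with $t\neq0$ and
$$\pi_1S_a\cdot(t-D)+\pi_2S_b\cdot t=0 .$$
For $t>0$ both terms have the sign of $t-D$, so there is no such point. For $t<0$ the vertical second derivative is $2(\pi_1S_a+\pi_2S_b)=2\pi_1S_aD/t<0$. Likewise, the only rest point of $U_2^\circ$ is $0$.

**Step 2: the supports converge.** Along the sequence $|S|\le Cw$, and $S\ge c_0w$ whenever $|x-z|\ge R_0$, for a constant $R_0$. Let $R=D+R_0+2$, and put
$$v(x)=(|x|-R)_+\,x/|x|,\qquad N(x)=\min\{|v(x)|,1\}.$$
The field $v$ is monotone and 1-Lipschitz. Identity (8) holds for it by truncation and dominated convergence. Its integrand has the following lower bounds.

- It is nonnegative when $|x-z|\ge R_0$.
- It is at least $c_0N(x)$ when $|z|\le D+1$.
- When $|x-z|<R_0$, it is at least $-C(N(x)+N(z))$, and it vanishes unless $|x|,|z|>D+2$.

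With $\bar\mu=\pi_1\mu_1+\pi_2\mu_2$, it follows that
$$0\ge\big[c_0\,\bar\mu(|z|\le D+1)-C\,\bar\mu(|z|>D+2)\big]\int N\,d\bar\mu .$$
The bracket is eventually positive, so the supports lie in the ball of radius $R$. Limits of rest points are rest points. Hence the two supports shrink to $x^\circ$ and $0$.

**Step 3: each measure has at most two atoms.** By (7), $\nabla^2U_1^\circ(x^\circ)$ is a positive multiple of $x^\circ x^{\circ\top}$. So in a fixed small box around $x^\circ$, the set $\{\partial_1U_1=0\}$ is eventually a graph $\{(\gamma(t),t)\}$. The functions $\gamma$ converge smoothly to some $\gamma^\circ$ with $(\gamma^\circ)'(0)=0$.

Put $\tilde U(t)=U_1(\gamma(t),t)$. In the limit, $\tilde U^\circ(t)$ is the minimum of $U_1^\circ$ over a horizontal section of the box. It is at least $\pi_1W_a(t^2)$. Testing at $(\sqrt{D^2-t^2},t)$ shows that it is at most $\pi_1W_a(t^2+O(t^4))$. Therefore
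$$\tilde U^\circ(t)=\tfrac12\pi_1^\circ a^\circ t^4+O(t^6),$$
and eventually $\tilde U^{(4)}>0$ on a fixed interval around $0$.

Thus $\tilde U'$ has at most three zeros there, counted with multiplicity. If there are three distinct zeros, they are simple, and $\tilde U''<0$ at one of them. Every rest point gives $\tilde U'=0$ and $\tilde U''\ge0$. So $\mu_1$ consists of at most two atoms, and if there are two, the line through them is asymptotically vertical. The same holds for $\mu_2$.

**Step 4: $\mu_2$ is a point mass.** Suppose it has two atoms $z,z'$. We show that $\lambda>c$ and that distinct atoms contribute a nonpositive total to $\langle S\rangle$. The self-interactions $S_a(0)=a-\lambda$ and $S_c(0)=c-\lambda$ are then negative, which contradicts (9).

If $\mu_1$ has one atom, the three atoms are not collinear. Force balance makes $S$ vanish on all three edges. In particular $S_c(|z-z'|^2)=0$, which gives $\lambda>c$.

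Suppose $\mu_1$ has two atoms $x,x'$. For distinct atoms $i,j$, let $T_{ij}$ be the product of their $\bar\mu$-masses and the value of $S$ between them. By force balance, the $4\times4$ matrix $\mathbf L(T)$ annihilates $\mathbf 1$ and both coordinate vectors. Hence $\mathbf L(T)=-t\zeta\zeta^\top$ for some real $t$, where $\zeta\neq0$ is the affine dependence of the four points. This means
$$T_{ij}=t\zeta_i\zeta_j,\qquad\sum_{i\ne j}T_{ij}=-t|\zeta|^2 .$$

The line $zz'$ misses the segment $xx'$, so $\zeta_x\zeta_{x'}<0$. Similarly $\zeta_z\zeta_{z'}<0$. Label the atoms so that $\zeta_x,\zeta_{z'}>0>\zeta_{x'},\zeta_z$. Then the segments $xz'$ and $x'z$ meet, so
$$|x-z'|+|x'-z|\ge|x-z|+|x'-z'|.$$
If $t<0$, then $S_b$ is negative on the two edges on the left and positive on the two on the right. Each left edge would be shorter than each right edge, which is impossible. So $t\ge0$. Then $\sum T_{ij}\le0$, and $S_c(|z-z'|^2)\le0$ gives $\lambda>c$, as required.

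**Step 5: the triangle.** By B.1, $\mu_1$ is not a point mass. So there are three non-collinear atoms, and $S$ vanishes on all three edges. The pair is therefore $\mathrm{Tri}(\theta,\ell)$ with $\lambda=a(1+\ell^2)$. Equation (9) gives $\ell=\ell(\theta)$.

Finally, apply (7) at the atom of mass $\theta$, perpendicular to the edge joining it to $\mu_2$. The second derivative of $U_1$ in that direction is at most $2\pi_1a\ell^2[-\theta+2(1-\theta)]$. Hence $\theta\le2/3$, and symmetrically $\theta\ge1/3$. ∎

### B.3 Proof of Theorem 4

Let $\delta_n\to0$ bound $1/n$ and the errors in (P). Put $d_r=\sum_{r'}\pi_{r'}A_{rr'}$ and $d=\min_rd_r>b$. The update preserves the overall centroid, which we subtract.

**Part 1.** Let $\bar h=h\alpha/n=O(1)$. While the map has diameter at most one, (T) makes the update matrix stochastic, with all entries at least $c_0\bar h/n$. Each step therefore contracts the diameter by a factor $1-c_0\bar h$, as in Linderman and Steinerberger (2019).

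On $\mathbf 1^\perp$, the update matrix differs in norm by $O(\bar h\operatorname{diam}^2)$ from
$$M=\Big(1+\frac h{n-1}\Big)I-h\alpha\mathbf L(\mathbf P).$$
This is the power iteration of Cai and Ma (2022). By the contraction and (I), these errors sum to $o_P(1/n)$ over the whole stage.

By (P) and Weyl's inequality, the smallest eigenvalue of $n\mathbf L(\mathbf P)$ on $\mathbf 1^\perp$ is $b+o(1)$, and the others are at least $d-o(1)$. Let $\phi$ be the corresponding unit eigenvector. Let $\phi^*\perp\mathbf 1$ be the unit vector that is constant on each block, with matching sign. The Davis–Kahan theorem gives $|\phi-\phi^*|=o(1)$. Inserting this into the eigenvalue equation
$$(d_r-b+o(1))\,\phi_i=n\sum_jp_{ij}\phi_j,\qquad i\in H_r,$$
gives $\max_i|\phi_i-\phi_i^*|=o(n^{-1/2})$.

The top eigenvalue $t$ of $M$ on $\mathbf 1^\perp$ lies in $[1/2,1]$, and the others lie in $[0,(1-c_0\bar h)t]$. Let $Y$ be the $n\times2$ coordinate matrix. Since $K_0\bar h\gg\log n$ and $\|Y^{(0)}\|=O_P(\sigma_n)$, expanding the product of the update matrices gives
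$$\|t^{-K_0}Y^{(K_0)}-\phi\phi^\top Y^{(0)}\|=o_P(\sigma_n/n).$$
The vector $\phi^\top Y^{(0)}$ is $N(0,\sigma_n^2I_2/n)$. So $t^{-K_0}G$ has exact order $\sigma_n/n$ in probability, while $t^{-K_0}V=o_P(\sigma_n/n)$.

**Part 2.** Let $\bar h'=h'/n\to0$. Suppose $V\le G\le\epsilon$, where $\epsilon$ is a small constant. A point $i\in H_r$ moves by $-\bar h'[\Phi_r(y_i)+O(\delta_nG)]$, where
$$\Phi_r(x)=\frac1n\sum_{r'}\sum_{j\in H_{r'}}S_{A_{rr'}}(|x-y_j|^2)(x-y_j)$$
and $\lambda=\lambda_n$. For large $n$, on the convex hull of the map, $S_A=A-1+O(\epsilon^2)$ and $\nabla\Phi_r=(d_r-1)I+O(\epsilon^2)$. The next values of $V$ and $G$ therefore satisfy
$$V^+\le[1+\bar h'(1-d+C\epsilon^2)]V+C\bar h'\delta_nG,\qquad G^+=[1+\bar h'(1-b+O(\epsilon^2))]G .$$
Since $d>b$, for small $\epsilon$ we get
$$V^+/G^+\le(1-c_0\bar h')\,V/G+C\bar h'\delta_n .$$
Thus $V/G$ stays $o_P(1)$. Since $b<1$, the gap $G$ grows until it enters $[\epsilon/2,\epsilon]$.

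From then on, (1) is an Euler scheme with step $\bar h'$. On maps of bounded diameter, its vector field is bounded and Lipschitz in the maximum norm, uniformly in $n$. By Gronwall's inequality, over any fixed time interval the iterates stay within $o_P(1)$ of a two-point map whose gap solves
$$\dot G=\Big(\frac{w}{\pi_1^2+\pi_2^2+2\pi_1\pi_2w}-b\Big)wG,\qquad w=\frac1{1+G^2}.\tag{10}$$
The right side has the sign of $D_1-G$. So solutions converge to $D_1$, uniformly over starting values in $[\epsilon/2,\epsilon]$. Letting the time interval grow slowly with $n$ produces $k_n$.

**Part 3.** At iteration $k_n$ the loss is $e_*+o_P(1)$, where $e_*=\mathcal E_1(\mathrm{Seg}(D_1))$. Let $\Omega=\{E_1<e_*+1\}$. By Proposition 1, $\lambda_n\le C$ on $\Omega$, and the maps in $\Omega$ with a given centroid form a bounded set.

A step from $\Omega$ moves each point by $O(\bar h')$, so $\lambda_n$ stays bounded along the step. Direct differentiation then gives $\|\nabla^2E_1\|\le C/n$ along it. Since $h'=o(n)$, the step lowers $E_1$ by at least $h'|\nabla E_1|^2/8$. The update therefore maps $\Omega$ into itself, and its Jacobian is invertible there.

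We use two published results.

- A bounded gradient descent sequence for a real-analytic function converges, provided each step satisfies such a sufficient decrease inequality (Absil et al., 2005).
- For a $C^1$ self-map of a manifold with everywhere invertible Jacobian, consider the fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The initial points whose orbits converge to such a fixed point form a null set (Lee et al., 2019).

Any finite composition of our updates is analytic, with invertible Jacobian at the origin. It therefore pulls null sets back to null sets. So almost every trajectory that enters $\Omega$ during the embedding stage converges to a second-order stationary map, and $E_1(y^{(\infty)})\le e_*+o_P(1)$.

Every subsequential limit of such maps is a stable pair with loss at most $e_*$. By B.1 it is not $\mathrm{Seg}(D)$ with $D>0$. Nor is it $\mathrm{Seg}(0)$: the derivative of $G\mapsto\mathcal E_1(\mathrm{Seg}(G))$ is a negative multiple of the right side of (10), so $\mathcal E_1(\mathrm{Seg}(0))>e_*$. Proposition 1 now gives the uniform positive distance.

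**Part 4.** The value $e_*$ is continuous in the parameters and vanishes when $a=c$. Near a balanced vector we thus have $e_*<e_0$, and Theorem 3 applies. ∎

## Appendix C. Analysis of the Gaussian Mixture

The Hanson–Wright inequality, Gaussian tails and a union bound show that, uniformly over $i\ne j$,
$$|X_i-X_j|^2=2\operatorname{tr}\Sigma+\rho^2\,1\{i,j\text{ in different components}\}+o_P(\rho^2).$$
The trace cancels in $p_{j|i}$, which gives (2). The theorems then apply by passing to almost surely convergent subsequences.

**Proof of Corollary 5, part 1.** Let $x=\pi_2/\pi_1$ and $\omega=b/a\ge\varepsilon$. From (2),
$$\frac ca-1=\frac{(1-\varepsilon)(1-x)}{x+\varepsilon},\qquad\ell_1^2=\frac{2x^2}{1+2x^2}\Big(\frac ca-1\Big),\qquad 1-\omega=\frac{(1-\varepsilon)((2+\varepsilon)x+\varepsilon)}{2(x+\varepsilon)}.$$
In particular $b<a<c$, and $c\le2a$ in both cases of the corollary. Set
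$$\Gamma=\frac{\ell_1^2}{x(1-\omega)}=\frac{4x(1-x)}{(1+2x^2)((2+\varepsilon)x+\varepsilon)}.$$
For (S), it suffices that $\ell_1^2\le0.021$ and $1.021\,\Gamma\le\varepsilon^2/2$.

If $\tau^2\ge6\rho^2$, then $\varepsilon>0.92$ and $\ell_1^2\le(1-\varepsilon)/(2+2\varepsilon)<0.021$. Using $x^3\ge x^2/2-x/16$,
$$0.41(1+2x^2)(2.92x+0.92)-4x(1-x)\ge0.377-2.953x+5.95x^2>0 .$$
So $\Gamma\le0.41$, which suffices.

If $\pi_1-\pi_2\le\varepsilon^2/10$, then $1-x\le\varepsilon^2/5$ and $x\geq0.8$. Hence $\Gamma\le1-x\le\varepsilon^2/5$, and $\ell_1^2\le(1-\varepsilon)\varepsilon^2/(5\sqrt2)<0.021$.

**Proof of part 2.** For a common bandwidth, the parameters (2) tend to a balanced vector as $\pi_1\downarrow1/2$. Condition (S) holds near any balanced vector, so both theorems apply.

For calibrated bandwidths, take $\pi_1<\gamma$. If a row in $H_r$ has $e^{-\rho^2/2\tau_i^2}=\varepsilon$, its perplexity is $(1+o_P(1))\,ne^{-k_r(\varepsilon)}$. Here $k_r(\varepsilon)$ is the KL divergence of $(\pi_r,\pi_{r'}\varepsilon)/(\pi_r+\pi_{r'}\varepsilon)$ from $(\pi_r,\pi_{r'})$, with $r'\ne r$. It decreases strictly from $\log(1/\pi_r)$ to $0$.

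Perplexity is monotone in the bandwidth. So the calibrated values of $\varepsilon$ converge, uniformly over $H_r$, to the solution $\varepsilon_r$ of $k_r=\log(1/\gamma)$. The limiting affinities are
$$a=\frac1{\pi_1+\pi_2\varepsilon_1},\qquad c=\frac1{\pi_2+\pi_1\varepsilon_2},\qquad b=\frac{\varepsilon_1a+\varepsilon_2c}2<1<a .$$
To see that $a<c$, put $\Lambda(t)=t\log t-t+1$. With $t=A_{rr}$ and $v=(t-1)\pi_r/\pi_{r'}$,
$$k_r=\pi_r\big[\Lambda(t)+(t-1)\Lambda(1-v)/v\big].$$
By convexity of $\Lambda$, this increases strictly in both $t$ and $\pi_r$. So $k_1=k_2$ forces $a<c$. These parameters also tend to a balanced vector as $\pi_1\downarrow1/2$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 6

Write $B=\psi_*(\eta)\le g\eta$, $|x|=D(1+\xi)$ and $|x'|=D(1+\xi')$. Put $\bar\xi=(\xi+\xi')/2$ and $s_0=|\hat x-\hat x'|^2/\ell^2$.

**Step 1: the radial terms.** We claim that
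$$\psi\big(m[1-(1+\xi)^2]\big)\ge m^2\min\{5\xi^2/4,\ 1/8\},\quad\text{strictly if }\xi\ne0.\tag{11}$$
By monotonicity, it suffices to treat $\xi^2\le1/10$. For $\xi<0$, use $\psi(v)\ge v^2/2$ for $v\geq0$, together with $(2-|\xi|)^2/2>5/4$. For $\xi>0$, the left side is at least
$$m^2\psi(1-(1+\xi)^2)=m^2\int_0^\xi\frac{2t(2+t)}{(1+t)^3}\,dt .$$
The integral divided by $\xi^2$ is decreasing. At $\xi^2=1/10$, the integral equals $2\log(1+\xi)+(1+\xi)^{-2}-1=0.1267\ldots>1/8$. This proves (11).

Next, $m^2\ge4(1-\omega)\omega\eta$ gives $\kappa m^2\ge8g\eta\ge8B$. If $\xi^2$ or $\xi'^2$ exceeds $1/10$, then (11) gives $\Psi>B$, and we are done. Otherwise the two radial terms sum to at least
$$\tfrac58\kappa m^2(\xi-\xi')^2+20B\bar\xi^2 .$$
Let $\vartheta$ be the angle between $x$ and $x'$. Then
$$\frac{|x-x'|^2}{\ell^2}=s+\frac m{\omega\eta}(\xi-\xi')^2\cos^2\frac\vartheta2,\qquad s:=(1+\bar\xi)^2s_0 .$$
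Since $\psi\ge\psi_*$, $\psi_*'\le g$ and $gm/\omega\le\kappa m^2/2$, we obtain
$$\Psi\ge\psi_*(\eta(1-s))+20B\bar\xi^2.\tag{12}$$

**Step 2: the interaction term.** Let $\beta=1/40$. Define $J(s)=|1-s|/(1+\beta s)$ on $[0,3]$, and $J(s)=J(3)>1$ for $s>3$. We claim that
$$\psi_*(\eta(1-s))\ge B\,J(s)^2.\tag{13}$$
By monotonicity, assume $s\le3$. Put $t=1-s$ and $j(v)=\psi_*'(v)/v$. Then $\psi_*(\eta t)=t^2\int_0^\eta v\,j(tv)\,dv$. So it suffices to show $j(tv)/j(v)\ge(1+\beta s)^{-2}$ for $0<v<1$.

For $v\le\eta_*$, the ratio equals $(1+sv/(1-v))^{-2}$, and $v/(1-v)\le\ell_\alpha^2\le\beta$. For $v>\eta_*$, the ratio is at least $\min\{1,\ v/(g(1-tv)^2)\}$. The second entry is no smaller than its value at $\eta_*$, because
$$v(1-t\eta_*)^2-\eta_*(1-tv)^2=(v-\eta_*)(1-t^2v\eta_*)\ge0 .$$
This proves (13).

**Step 3: comparison with $\chi$.** By (12) and (13), it remains to show
$$J(s)^2+20\bar\xi^2\ge\chi(s_0).$$
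This is clear if $s_0=0$ or $s\ge3$. Otherwise, regard $\bar\xi=\sqrt{s/s_0}-1$ as a function of $s$ and $s_0$. Replacing $s_0$ by $\min\{s_0,3\}$ does not increase $|\bar\xi|$ or change $\chi(s_0)$. Moving $s$ to the nearest point between $s_0$ and $1$ increases neither $J(s)$ nor $|\bar\xi|$. So assume that $0<s_0\le3$ and that $s$ lies between $s_0$ and $1$.

With $k=\max\{s_0,s_0^2\}$,
$$J(s_0)-J(s)=\frac{(1+\beta)(\sqrt s+\sqrt{s_0})\sqrt{s_0}\,|\bar\xi|}{(1+\beta s)(1+\beta s_0)}\le\frac{2\sqrt k\,|\bar\xi|}{1+\beta s_0}.$$
For $s\le1$ we used $(1+\beta)\sqrt s\le1+\beta s$. Cauchy–Schwarz now yields
$$J(s)^2+20\bar\xi^2\ge\frac{(1-s_0)^2}{(1+\beta s_0)^2+k/5}.$$
The denominator is less than $(1-s_0/4)^{-1}$. Indeed, for $s_0\le1$ it equals $1+s_0/4+s_0^2/1600$. For $1\le s_0\le3$, its product with $1-s_0/4$ is at most
$$1-s_0\,(0.2-0.1885s_0+0.05025s_0^2)<1,$$
since the quadratic has negative discriminant. This proves the inequality of the lemma.

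In the equality case, (11) forces $\xi=\xi'=0$, so $s=s_0$. The last step is then strict unless $s_0\in\{0,1\}$. ∎

### D.2 Proof of Lemma 7

Define $\gamma\in(0,\pi/6]$ by $\sin\gamma=\ell/(2D)$. Two points at angular distance $\vartheta=2\gamma\sigma\le\pi$ have
$$s=\frac{|x-x'|^2}{\ell^2}=\frac{\sin^2(\gamma\sigma)}{\sin^2\gamma}.$$
Since $t\cot t$ decreases on $(0,\pi)$, this ratio increases with $\gamma$ when $\sigma<1$, and decreases when $1<\sigma\le2$.

Let $s_1=4\sin^2(\pi\sigma/6)$ be its value at $\gamma=\pi/6$. For $\sigma\le2$, the number $s_1$ lies between $s$ and $1$. By the triple-angle formula,
$$\chi(s)\ge\chi(s_1)=\cos^2(\pi\sigma/2).$$
For $\sigma\ge2$, we have $s\ge3$ and $\chi(s)=1$. Hence
$$1-\chi(s)\le K(\vartheta):=\sin^2\!\Big(\frac{\pi\vartheta}{4\gamma}\Big)1\{\vartheta<4\gamma\}.$$

It remains to show $\iint K\,d\nu\,d\nu\le1/2$. As $K$ is continuous, we may assume that $\nu$ has finite support. If two atoms are at angular distance at least $4\gamma$, the integral is affine under transfer of mass between them. One of them can then be removed without decreasing the integral. So we may assume that all angular distances are below $4\gamma\le2\pi/3$.

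Measure angles $\vartheta_i\in(-4\gamma,4\gamma)$ from one atom. Since $2\pi-|\vartheta_i-\vartheta_j|>4\gamma$, the angular distances equal $|\vartheta_i-\vartheta_j|$. Therefore
$$\iint K\,d\nu\,d\nu=\frac12-\frac12\Big|\int e^{\mathrm i\pi\vartheta/(2\gamma)}\,d\nu(\vartheta)\Big|^2\le\frac12 .\qquad∎$$
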